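# The Exact Price of an Oblivious Observer in Scalar LQG Control over an AWGN Channel at the Stabilizability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic Gaussian (LQG) control of a scalar unstable plant over an additive white Gaussian noise (AWGN) channel, with one channel use per sample and an average power constraint. The observer is oblivious: it sees the plant output, but neither the control signals nor the channel outputs. For every fixed plant, we determine the leading term of the optimal cost over all causal schemes as the signal-to-noise ratio decreases to the stabilizability limit. It is the cost with an observer that knows the past controls, multiplied by
$$\Pi=\big[1+(\alpha^2-1)(\gamma^{-1/2}-1)^2\big]^2,$$
where $\alpha$ is the plant pole and $\alpha\gamma$ is the product of the Kalman and regulator gains. The optimum is attained by modulo signaling through the plant. The factor $\Pi$ is unbounded over plants. If the observation noise or the control penalty vanishes, then $\Pi<4$, whereas the corresponding factor for linear schemes, even time-varying ones, is unbounded over such plants.

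## I. Introduction

Control of a scalar Gaussian plant over a rate-matched AWGN channel is one of the few networked control problems with a known optimum [1]–[4]. The observer transmits the part of its state estimate that the controller cannot predict, and this linear scheme meets the information-theoretic lower bound [5]. To form that signal, the observer must know what the controller did.

Khina, Pettersson, Kostina and Hassibi [1] assume that the past controls are available to the observer. They close by raising the case of an *oblivious* observer, and suggest treating it by joint source–channel coding with side information. In this case the observer can learn the controller's estimate only by watching the plant. Each control signal must then both regulate and communicate, as in Witsenhausen's problem [6].

Several parts of this problem are understood. Obliviousness does not change the signal-to-noise ratio (SNR) needed for stabilization [7]. It costs nothing when there is neither observation noise nor a control penalty [8]. The best linear time-invariant (LTI) design was found by Johannesson, Rantzer and Bernhardsson [9]. Lev and Khina [10] showed by simulation that modulo maps help an oblivious observer when the controller has a sensor of its own. However, we know of no lower bound for general schemes that improves on the one for an informed observer. It has therefore been unclear how much of the loss is unavoidable.

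We determine this loss at the stabilizability limit, where the channel dominates the cost. As the SNR decreases to that limit, the ratio of the optimal oblivious and informed costs tends to the constant $\Pi$ above. It exceeds one whenever there is observation noise or a control penalty. The same price is paid if the observer has noiseless feedback that arrives one sample late.

The scheme uses one filter for large signals and another for small perturbations, and joins them by a modulo operation. Signaling through the plant appears in the work of Sahai and Mitter [11]. Modulo operations were used for analog spectral matching by Kochman and Zamir [12], and for noisy feedback by Ben-Yishai and Shayevitz [13].

The main work is the lower bound. We first show that every scheme whose cost has the optimal order has a nearly linear transmitter. Such a transmitter must recover the latest channel output from the plant, and a volume argument limits how accurately it can do so.

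All results are asymptotic in the SNR for a fixed plant, and concern one channel use per sample.

## II. Problem Setup

For $t\ge1$, the plant, the observation and the channel are
$$x_{t+1}=\alpha x_t+w_t+u_t,\qquad y_t=x_t+v_t,\qquad b_t=a_t+n_t .$$
Here $\alpha>1$, and $w_t,v_t,n_t$ are independent white Gaussian noises of powers $W>0$, $V\ge0$ and $1$.

A *scheme* chooses $a_t$ as a measurable function of $y^t=(y_1,\dots,y_t)$, and $u_t$ as a measurable function of $b^t$. Shared randomness is allowed and is regarded as part of $b^0$. Write $\operatorname{avg}X_t=\limsup_T\frac1T\sum_{t\le T}X_t$. The power constraint is $\operatorname{avg}\mathbb Ea_t^2\le\mathrm{SNR}$.

Fix weights $Q>0$ and $R\ge0$, and let $P,S$ be the positive solutions of
$$P=\frac{\alpha^2PV}{P+V}+W,\qquad S=\frac{\alpha^2SR}{S+R}+Q .$$
We use steady-state boundary values. The initial state $x_1\sim\mathcal N(0,P)$ is independent of the noises, and the cost is
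$$\bar J=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[Sx_{T+1}^2+\sum_{t=1}^T(Qx_t^2+Ru_t^2)\Big].$$
Let $\bar J^{\rm obl}$ be its infimum over all schemes. Throughout, logarithms are natural and
$$\beta=\alpha^2-1,\qquad k=\beta/\alpha,\qquad \rho=\beta/\alpha^2,\qquad \mathrm{SNR}=\beta+\epsilon,\quad \epsilon>0 .$$

## III. The Informed Observer and an Equivalent System

The Kalman and regulator gains are $K=P/(P+V)$ and $L=\alpha S/(S+R)$. Put
$$\gamma=\frac{KL}{\alpha}=\frac{P}{P+V}\cdot\frac{S}{S+R},\qquad g=\sqrt\gamma .$$
The classical LQG cost is $\bar J^{\rm t}=SW+(S+R)L^2KV$. If the observer knows $u^{t-1}$ at time $t$, the optimal cost is [1, Corollary 1]
$$\bar J^{\rm inf}=\bar J^{\rm t}+(S+R)(P+V)\,\alpha^2\gamma^2/\epsilon. \tag{1}$$

The filter and regulator poles are $\kappa=\alpha(1-K)$ and $\lambda=\alpha-L$. The Riccati equations read $P=\alpha\kappa P+W$ and $S=\alpha\lambda S+Q$, so $\kappa,\lambda\in[0,1/\alpha)$. They also give $V/W=\kappa/[(\alpha-\kappa)(1-\alpha\kappa)]$, and the same formula for $R/Q$ in terms of $\lambda$. Thus every such pair of poles occurs, and $\kappa=\lambda$ exactly when $V/W=R/Q$.

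Set $N(z)=(1-\kappa z)(1-\lambda z)$ and $\mu=\kappa\lambda/\alpha$. Then $\gamma=N(1/\alpha)$, and hence
$$\rho<g\le1. \tag{2}$$

Scale the plant signals so that $P+V=1$. Let $z$ denote the unit delay, with all signals zero for $t\le0$. Consider the Kalman filter that knows the controls:
$$e_t=y_t-\alpha\hat x_{t-1}-u_{t-1},\qquad \hat x_t=y_t-(1-K)e_t .$$
For every scheme, the $e_t$ are i.i.d. $\mathcal N(0,1)$ and independent of the channel noise. Define
$$d_t=u_t+L\hat x_t,\qquad \tilde u_t=(1-\lambda z)u_t,\qquad \tilde y_t=(1-\lambda z)y_t .$$
The last two transformations are causally invertible. Since $\hat x_t=\lambda\hat x_{t-1}+d_{t-1}+Ke_t$, substitution gives
$$d_t=\alpha d_{t-1}+\alpha\gamma e_t+\tilde u_t,\qquad \tilde y_t=d_{t-1}+(1-\mu z)e_t, \tag{3}$$
$$(1-\alpha z)\tilde y_t=\tilde u_{t-1}+N(z)e_t. \tag{4}$$
The error $x_t-\hat x_t$ is independent of $d_t$, so completing the square yields
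$$\bar J=\bar J^{\rm t}+(S+R)D,\qquad D=\operatorname{avg}\mathbb Ed_t^2. \tag{5}$$
By (1), the informed optimum corresponds to $\epsilon D=\alpha^2\gamma^2$. Finally, define
$$\psi(p)=1+\beta(p-1)^2=(\alpha-kp)^2+\rho p^2,\qquad \Pi=\psi(1/g)^2 .$$

## IV. Control via Modulo Signaling through the Plant

Let $\bar\kappa=\alpha(1-g)$ and $c=(\bar\kappa-\kappa)(\lambda-\bar\kappa)/\alpha$. The number $\alpha-\bar\kappa$ is the geometric mean of $\alpha-\kappa$ and $\alpha-\lambda$. Hence $c\ge0$, with equality exactly when $\kappa=\lambda$. Comparing coefficients shows that the stable filters
$$H_0=\frac{1-g}{1-\bar\kappa z},\qquad H_1=\frac{c}{(1-\bar\kappa z)N(z)}$$
satisfy
$$(H_0+zH_1)N=1-g-\mu z. \tag{6}$$
Fix a large gain $\Lambda$ and let $\Delta=\sqrt\Lambda$. Write $[\cdot]_\Delta$ for reduction modulo $\Delta$ to $[-\Delta/2,\Delta/2)$.

**Scheme 1.**

**Observer/Transmitter:** At time $t$,

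- Forms $\hat u_t=(1-\alpha z)\tilde y_t$, which by (4) is a noisy copy of $\tilde u_{t-1}$.
- Sends $a_t=\Lambda^{-1}\big(\tilde y_t-H_0\hat u_t-[H_1\hat u_{t-1}]_\Delta\big)$.

**Controller/Receiver:** At time $t$,

- Solves for $\tilde u_t$ and for its estimate $m_t$ of $d_t$ in
$$m_t=\alpha m_{t-1}+\tilde u_t+k\Lambda b_t,\qquad m_t=H_0\tilde u_t+[H_1\tilde u_{t-1}]_\Delta+\delta_t. \tag{7}$$
- Uses the offset $\delta_t$ of least magnitude for which $H_1\tilde u_t$ is at distance at least $\log\Lambda$ from $\Delta(\mathbb Z+\frac12)$.
- Applies $u_t=\lambda u_{t-1}+\tilde u_t$.

For each $\delta_t$, (7) has a unique solution, with $g\tilde u_t=\delta_t-k\Lambda b_t+(\text{past terms})$. If $c>0$, then $H_1\tilde u_t$ has slope $c/g$ in $\delta_t$, so the offset exists and $|\delta_t|\le(g/c)\log\Lambda$. If $c=0$, then $\delta_t=0$ and the scheme is LTI.

**Theorem 1 (Achievable).** For small $\epsilon$, the gain $\Lambda$ can be chosen so that Scheme 1 meets the power constraint and $\limsup_{\epsilon\downarrow0}\epsilon D\le\alpha^2\gamma^2\Pi$.

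**Theorem 2 (Lower bound).** Every family of schemes meeting the power constraint satisfies $\liminf_{\epsilon\downarrow0}\epsilon D\ge\alpha^2\gamma^2\Pi$. This remains true if the observer is also given $b^{t-2}$ at time $t$.

Together with (1) and (5), these give the main result.

**Corollary 1.** For every system of Section II,
$$\lim_{\mathrm{SNR}\downarrow\alpha^2-1}\frac{\bar J^{\rm obl}}{\bar J^{\rm inf}}=\Pi=\left[1+(\alpha^2-1)\left(\sqrt{\Big(1+\frac VP\Big)\Big(1+\frac RS\Big)}-1\right)^{2}\right]^2 .$$

**Remark 1.** We have $\Pi=1$ exactly when $V=R=0$. For the example $\alpha=2$, $Q=R=W=V=1$ of [1], $\Pi\approx1.36$. As $V/W$ and $R/Q$ both grow, $\Pi\to\rho^{-2}$, which is unbounded as $\alpha\downarrow1$. If $VR=0$, then $\gamma>\rho$, so $\sqrt\beta\,(1/g-1)<\alpha-\sqrt\beta<1$ and $\Pi<4$.

*Proof of Theorem 1.* Limits are taken as $\Lambda\to\infty$, and all estimates are uniform in $t$.

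By (4), $H_1\hat u_{t-1}=H_1\tilde u_{t-2}+\theta_t$, where $\theta_t=zH_1Ne_t$ is Gaussian with bounded variance. Write
$$[H_1\hat u_{t-1}]_\Delta=[H_1\tilde u_{t-2}]_\Delta+\theta_t+\iota_t .$$
Always $|\iota_t|\le\Delta+|\theta_t|$, and the choice of offset gives $\iota_t=0$ when $|\theta_t|<\log\Lambda$. Hence $\mathbb E\iota_t^2\to0$.

Suppose $c>0$. Given $a_t$ and the past, the value of $H_1\tilde u_t$ at zero offset is Gaussian with standard deviation $ck\Lambda/g$. A unimodal density $f$ satisfies $\sum_jf(x+j\Delta)\le1/\Delta+\max f$. Therefore $\mathbb P(\delta_t\ne0)=O(\Delta^{-1}\log\Lambda)$ and $\mathbb E\delta_t^2\to0$.

Let $\tilde d_t=d_t-m_t$ and $\nu_t=\delta_{t-1}-\iota_t$, so that $\mathbb E\nu_t^2\to0$. By (3), (4), (6) and (7),
$$\Lambda a_t=\tilde d_{t-1}+ge_t+\nu_t,\qquad \tilde d_t=\alpha(\tilde d_{t-1}+\gamma e_t)-k\Lambda b_t. \tag{8}$$
This is a stable recursion with pole $\alpha-k=1/\alpha$.

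*Power.* Apply the identity $(\alpha X-kA)^2=X^2+\beta(X-A)^2-\rho A^2$ to $X=\tilde d_{t-1}+\gamma e_t$ and $A=\Lambda a_t$. Since $n_t$ is independent of both,
$$\mathbb E\tilde d_t^2-\mathbb E\tilde d_{t-1}^2=\gamma^2+\beta\,\mathbb E\big((g-\gamma)e_t+\nu_t\big)^2-\rho\Lambda^2(\mathbb Ea_t^2-\beta).$$
Averaging over time gives
$$\Lambda^2(\operatorname{avg}\mathbb Ea_t^2-\beta)\to\gamma^2\psi(1/g)/\rho. \tag{9}$$

*Cost.* Let $o_t=[H_1\tilde u_{t-1}]_\Delta+\delta_t=O(\Delta)$. Eliminating $\tilde u_t$ from (7) gives
$$gm_t=-(1-g)k\Lambda b_t+(1-\bar\kappa z)o_t .$$
Let $\zeta_t=\zeta_{t-1}/\alpha-kn_t$. By (8), up to terms that vanish in $L^2$,
$$b_t=\zeta_{t-1}+n_t,\qquad d_t/\Lambda=\zeta_t-(1/g-1)k(\zeta_{t-1}+n_t).$$
In steady state, $\zeta_t$ and $\zeta_{t-1}+n_t$ are uncorrelated, with variances $\beta$ and $\alpha^2$. Thus $D/\Lambda^2\to\beta\psi(1/g)$.

For $\eta>0$, take $\Lambda^2=(1+\eta)\gamma^2\psi(1/g)/(\rho\epsilon)$. By (9), the power constraint holds for small $\epsilon$, and $\epsilon D\to(1+\eta)\alpha^2\gamma^2\Pi$. Let $\eta\to0$ slowly. ∎

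## V. Proof of the Lower Bound

It suffices to consider a sequence of schemes with $\epsilon\to0$ and $\epsilon D$ bounded. Write $d_t=s_t-r_t$, where $s_t=\alpha s_{t-1}+\alpha\gamma e_t$ and $r_t$ is a function of $b^t$. By (3), with or without the delayed feedback,
$$a_t\ \text{is a function of}\ (e^{t-1},\,b^{t-2},\,r_{t-1}-e_t). \tag{10}$$

Let $\mathrm{KL}(b)$ be the relative entropy of the law of $b$ from $\mathcal N(0,\alpha^2)$. We measure nonlinearity by
$$\mathrm{nl}(X,a)=\inf_{c_0,c_1\in\mathbb Q}\mathbb E\min\{1,(X-c_0-c_1a)^2\}.$$
A conditioning bar means that these quantities are evaluated under the conditional law. We write $\|\cdot\|$ for the $L^2$ norm and $\operatorname{clip}_B$ for projection onto $[-B,B]$.

We use three standard facts, in which $n\sim\mathcal N(0,1)$ is independent of $a$.

- **(F1)** A law with mean $m$ has relative entropy at least $m^2/(2v)$ from $\mathcal N(0,v)$.
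- **(F2)** If $\mathbb Ea^2<\infty$, then $\mathbb E\operatorname{Var}(a|a+n)\le2I(a;a+n)$. Indeed, $2I$ is the integral over SNRs in $[0,1]$ of the nonincreasing minimum mean square error [14].
- **(F3)** If $\mathrm{KL}(a+n)\to0$, then $a\Rightarrow\mathcal N(0,\beta)$ and $a^2$ is uniformly integrable. Indeed, Talagrand's inequality $W_2^2\le2\alpha^2\mathrm{KL}$ [15] gives convergence of $a+n$ in law and in second moment. Now divide characteristic functions.

### A. The information budget

Define the nonnegative losses
$$\mathcal L_{0,t}=\mathbb E\,\mathrm{KL}(b_t|b^{t-1}),\quad \mathcal L_{1,t}=I(a_t;b_t|s_t,b^{t-1}),\quad \mathcal L_{2,t}=I(e_t;s_t|b^{t-1}),\qquad t\ge2 .$$

**Lemma 1.** If $D<\infty$, then $\operatorname{avg}(\mathcal L_{0,t}+\mathcal L_{1,t}+\mathcal L_{2,t})\le\epsilon/(2\alpha^2)$.

*Proof.* Directly from the definitions,
$$h(s_t|b^{t-1})=h(s_{t-1}|b^{t-1})+\log\alpha+\mathcal L_{2,t},$$
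$$I(s_t;b_t|b^{t-1})=\log\alpha+\frac{\mathbb Ea_t^2-\beta}{2\alpha^2}-\mathcal L_{0,t}-\mathcal L_{1,t}.$$
The difference of the left sides is $h(s_t|b^t)$. Sum over $2\le t\le T$. The term $h(s_1|b^1)$ is finite, and $h(s_T|b^T)\le\frac12\log(2\pi\mathrm e\,\mathbb Ed_T^2)\le O(\log T)$. ∎

### B. The transmitter is nearly linear

The next lemma is a stable form of the Gaussian maximal correlation theorem [16].

**Lemma 2.** For $B,\eta>0$ there is a constant $C$ with the following property. If $|X|\le B$ and $b=a+n$, with $n\sim\mathcal N(0,1)$ independent of $(X,a)$, then
$$\alpha^2\,\mathbb E\operatorname{Var}(X|b)-\operatorname{Var}X\ge\rho\,\mathrm{nl}(X,a)-\eta-C\,\mathrm{KL}(b).$$

*Proof.* First let $a\sim\mathcal N(0,\beta)$, and let $c_i$ be the orthonormal Hermite coefficients of $\mathbb E[X|a]$. Then
$$\operatorname{Var}\mathbb E[X|b]=\sum_{i\ge1}\rho^ic_i^2\le\rho c_1^2+\rho^2(\operatorname{Var}X-c_1^2).$$
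Since $\alpha^2(1-\rho)=1$, the left side in the lemma is at least $\rho(\operatorname{Var}X-c_1^2)\ge\rho\,\mathrm{nl}(X,a)$.

Now suppose there are counterexamples with $C\to\infty$. Then $\mathrm{KL}(b)\to0$, so by (F3) a subsequence of $(X,a)$ converges in law, with $a$ Gaussian in the limit. Let $\varphi$ be the standard Gaussian density. In
$$\mathbb E\big(\mathbb E[X|b]\big)^2=\int\frac{(\mathbb E[X\varphi(x-a)])^2}{\mathbb E\varphi(x-a)}\,dx,$$
the integrand converges pointwise. It is dominated by $B^2$ times the density of $b$, which converges in $L^1$. Thus the left side in the lemma converges. Also, $\mathrm{nl}$ is upper semicontinuous, being an infimum of continuous functionals. This contradicts the Gaussian case. ∎

**Lemma 3.** Let $\mathrm{nl}_t=\mathbb E\,\mathrm{nl}(\sqrt\epsilon s_t,a_t|b^{t-1})$. If $\epsilon\to0$ with $\epsilon D$ bounded, then $\operatorname{avg}\mathrm{nl}_t\to0$.

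*Proof.* Fix $B,\eta$ and a window length $m$. For a starting time $i$, put
$$X=\operatorname{clip}_B(\sqrt\epsilon d_i),\qquad \Sigma_j=\alpha^{2j}\,\mathbb E\operatorname{Var}(X|b^{i+j}).$$
For $1\le j\le m$ and $t=i+j$, apply Lemma 2 to $\alpha^jX$ given $b^{t-1}$. With $C=C(\alpha^mB,\eta)$,
$$\rho\,\mathbb E\,\mathrm{nl}(\alpha^jX,a_t|b^{t-1})\le\alpha^2(\Sigma_j-\Sigma_{j-1})+\eta+C\mathcal L_{0,t}.$$
The second moment of $s_t-\alpha^js_i$ is at most a constant $C_m$, and $s_i-d_i$ is a function of $b^i$. Hence
$$\mathrm{nl}_t\le2\,\mathbb E\,\mathrm{nl}(\alpha^jX,a_t|b^{t-1})+2\epsilon C_m+\epsilon\,\mathbb Ed_i^2/B^2 .$$
Clipping does not increase variance, so
$$\Sigma_m\le\epsilon\,\mathbb E(\alpha^ms_i-r_{i+m})^2\le2\epsilon(\mathbb Ed_{i+m}^2+C_m).$$
Average over $j$ and then over $i$, using Lemma 1:
$$\operatorname{avg}\mathrm{nl}_t\le\frac2\rho\Big[\frac{2\alpha^2\epsilon(D+C_m)}m+\eta+\frac{C\epsilon}{2\alpha^2}\Big]+2\epsilon C_m+\frac{\epsilon D}{B^2}.$$
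Let $\epsilon\to0$, and then let $\eta\to0$ and $m,B\to\infty$. ∎

### C. Two consecutive channel uses

A *two-step system* with parameter $\epsilon$ consists of a random vector $F$, real functions $s=s(F)$ and $a=a(F)$, and measurable maps $f,G$. With $n,e,n'$ i.i.d. $\mathcal N(0,1)$ and independent of $F$, set
$$b=a+n,\quad y=f(b)-e,\quad a'=G(F,y),\quad b'=a'+n',\quad s'=s+\gamma e .$$
Its losses, cost and defect are
$$\ell_0=\tfrac2\epsilon\,\mathbb E\,\mathrm{KL}(b'|b),\quad \ell_1=\tfrac2\epsilon I(a';b'|s',b),\quad \ell_2=\tfrac2\epsilon I(e;s'|b),\quad \ell=\ell_0+\ell_1+\ell_2,$$
$$\mathcal C=\epsilon\,\mathbb E(s-f(b))^2,\qquad \delta=\mathrm{KL}(b)+\mathrm{nl}(\sqrt\epsilon s,a)+\mathbb E\,\mathrm{nl}(\sqrt\epsilon s',a'|b).$$

**Lemma 4.** Along any sequence of two-step systems with $\epsilon,\delta\to0$ and $\ell,\mathcal C$ bounded, $\liminf\ell\,\mathcal C\ge\gamma^2\Pi$.

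*Proof.* We pass to subsequences freely, and let $\ell_i,\ell,\mathcal C$ denote their limits. The symbol $o_P(1)$ denotes a term that tends to zero in probability.

*Step 1: the first channel use.* By (F3), $a\Rightarrow\mathcal N(0,\beta)$ and $a^2$ is uniformly integrable. The density of $b$ is $p_b(x)=\mathbb E\varphi(x-a)$. The law of $F$ given $b=x$ is
$$d\mathbb P_x=\varphi(x-a)\,d\mathbb P/p_b(x).$$
Consequently, $p_b$ tends to the $\mathcal N(0,\alpha^2)$ density and $\mathbb E_xa\to\rho x$, both in $C^1$ on compact sets. Also, the law of
$$\xi=\alpha a-kb$$
given $b=x$ tends to $\mathcal N(0,\beta)$, uniformly for $x$ in compact sets.

Shift $s$ and $f$ by a common constant, and reverse the sign of $(a,n)$ if needed. Since $\delta\to0$, we may then write $\sqrt\epsilon s=\sigma\alpha a+o_P(1)$ with $\sigma\ge0$. Thus
$$\sqrt\epsilon(s-f(b))=\sigma\xi+\big(\sigma kb-\sqrt\epsilon f(b)\big)+o_P(1). \tag{11}$$
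The left side is tight, and the limiting conditional law of $\xi$ has no atoms. So $\sigma$ is bounded, and we replace it by its limit. Define
$$Z_0=\sqrt\epsilon s-\sigma kb,\qquad Z=Z_0+\gamma\sqrt\epsilon\,e=\sigma\xi+o_P(1).$$
Note that $Z$ is a function of $(s',b)$.

For $\phi(x)=B\tanh(x/B)$, Gaussian integration by parts gives
$$\gamma\sqrt\epsilon\,\mathbb E\phi'(Z)=\mathbb E[e\phi(Z)]\le\|\mathbb E[e|s',b]\|\,\|\phi(Z)\| .$$
By (F1), $\|\mathbb E[e|s',b]\|^2\le2I(e;s'|b)$. Divide by $\sqrt\epsilon$, take the limit, and let $B\to\infty$. We obtain
$$\sigma>0,\qquad \ell_2\ge\gamma^2/(\beta\sigma^2). \tag{12}$$

*Step 2: the second channel use.* We have $\mathrm{KL}(b')\le\mathbb E\,\mathrm{KL}(b'|b)\to0$. By (F3), $a'^2$ is uniformly integrable, and the law of $a'$ given $b$ tends in probability to $\mathcal N(0,\beta)$. The last term of $\delta$ gives
$$\sigma\xi=c_0(b)+c_1(b)a'+o_P(1).$$
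Given $b$, both $\xi$ and $a'$ are asymptotically $\mathcal N(0,\beta)$. By convergence of types, $c_0(b)\to0$ and $|c_1(b)|\to\sigma$ in probability. Uniform integrability now yields a sign $\varsigma=\varsigma(b)\in\{\pm1\}$ with
$$\|a'-\varsigma\xi\|\to0. \tag{13}$$

*Step 3: the transmitter contains a decoder for $b$.* Let $\Psi(x,y)=\mathbb E_xG(F,y)$, where only $F$ is integrated. Then
$$\hat a:=\mathbb E[a'|b,e]=\Psi(b,y).$$
By (13), the $L^2(\mathbb P_b)$ norm of $F\mapsto G(F,y)-\varsigma(\alpha a(F)-kb)$ is $o_P(1)$. For $x,b\in[-B,B]$, the ratio
$$\frac{d\mathbb P_x}{d\mathbb P_b}=\frac{\varphi(x-a)\,p_b(b)}{\varphi(b-a)\,p_b(x)}$$
and its $x$-derivative are bounded in $L^2(\mathbb P_b)$. This holds because $(1+a^2)\varphi(x-a)^2/\varphi(b-a)$ is bounded and $p_b$ converges in $C^1$ to a positive function. By Cauchy–Schwarz, on the event $|b|\le B$,
$$\Psi(x,y)=\varsigma k(x-b)+o_P(1)\quad\text{in }C^1[-B,B].$$
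The same holds if $B\to\infty$ sufficiently slowly.

Let $\hat b(y)$ be the least zero of $\Psi(\cdot,y)$ in $[-B,B]$, or $0$ if this is undefined. With probability tending to one, the zero exists and is unique. The mean value theorem gives
$$|\hat a|=(k+o_P(1))\,|b-\hat b(y)|. \tag{14}$$

*Step 4: the losses bound the decoding error.* Define $M$ and $\omega$ by
$$\frac{\hat a}{\sqrt\epsilon}=M+\frac\gamma\sigma\,\varsigma e+\omega,\qquad M=\frac{\mathbb E[a'|b]}{\sqrt\epsilon}. \tag{15}$$
Then $\mathbb E[\omega|b]=0$, and (F1) gives $\limsup\mathbb EM^2\le\alpha^2\ell_0$. We claim that, for uniformly bounded $\chi=\chi(b,e)$,
$$\mathbb E[\chi\omega]\le\sqrt{\ell_1}\,\|\chi\|+o(1). \tag{16}$$
Subtracting $\mathbb E[\chi|b]$ leaves the left side unchanged and does not increase $\|\chi\|$. So assume $\mathbb E[\chi|b]=0$.

Let $B\to\infty$ slowly enough that, by (13), $a''=a'-\varsigma\operatorname{clip}_B(Z)/\sigma$ tends to zero in $L^2$. The difference
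$$\operatorname{clip}_B(Z)-\operatorname{clip}_B(Z_0)-\gamma\sqrt\epsilon\,e$$
is bounded by $\gamma\sqrt\epsilon|e|$ and vanishes with probability tending to one. Its norm is therefore $o(\sqrt\epsilon)$. Moreover, $\mathbb E[\chi\varsigma\operatorname{clip}_B(Z_0)]=0$, since $e$ is independent of $(Z_0,b)$. Hence
$$\sqrt\epsilon\,\mathbb E[\chi\omega]=\mathbb E[\chi a'']+o(\sqrt\epsilon).$$
Let $\mathcal G=(s',b,b')$. Since $a'-a''$ is a function of $\mathcal G$,
$$\mathbb E[\chi a'']=\mathbb E\big[\chi\,(a'-\mathbb E[a'|\mathcal G])\big]+\mathbb E\big[\mathbb E[\chi|\mathcal G]\,a''\big].$$
By (F2), the first term is at most $\|\chi\|\sqrt{2I(a';b'|s',b)}$. By Pinsker's inequality and data processing,
$$\|\mathbb E[\chi|\mathcal G]\|^2\le2\|\chi\|_\infty^2\,I(e;s',b'|b)\le2\|\chi\|_\infty^2\big[I(e;s'|b)+I(a';b'|s',b)\big]=O(\epsilon).$$
So the second term is $o(\sqrt\epsilon)$, which proves (16).

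Now fix $B$ and take $\chi=\operatorname{clip}_B(\omega)$. Since $\|\chi\|^2\le\mathbb E[\chi\omega]$, (16) gives
$$\limsup\mathbb E\big[|\omega|\min\{|\omega|,B\}\big]\le\ell_1\quad\text{for every }B.$$
Thus $\omega$ is uniformly integrable, and each of its weak limits has second moment at most $\ell_1$.

*Step 5: volume.* Put $U=(b-\hat b(y))/\sqrt\epsilon$ and $Y=\sqrt\epsilon\,y$. They are tight by (11), (14) and Step 4. Take a joint weak limit of $(b,e,\xi,\varsigma,M,\omega,U,Y)$, and mark it by stars.

By uniform integrability, $\varsigma_*e_*$ and $\omega_*$ have conditional mean zero given $M_*$. Thus (14) and (15) give
$$k^2\|U_*\|^2\le\alpha^2\ell_0+\big(\gamma/\sigma+\sqrt{\ell_1}\big)^2=:(\gamma p/\sigma)^2,\qquad p>0. \tag{17}$$
Since $Y=\sqrt\epsilon f(b)+o_P(1)$, Step 1 shows that $\xi_*$ is independent of $(b_*,Y_*)$. Define $q$ by $\|Y_*\|=q\beta\sigma$. By (11), Fatou's lemma and the triangle inequality,
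$$\mathcal C\ge\beta\sigma^2+\|\sigma kb_*-Y_*\|^2\ge\beta\sigma^2\psi(q). \tag{18}$$

Each of the maps
$$(b,e)\mapsto(b,y)\mapsto(b-\hat b(y),y)\mapsto(U,Y)$$
is a bijection that preserves Lebesgue measure. Hence $\mathbb E[\Phi(U,Y)/(p_b(b)\varphi(e))]=1$ for every Gaussian density $\Phi$ on $\mathbb R^2$. Fatou's lemma and Jensen's inequality give
$$\mathbb E\log\Phi(U_*,Y_*)+\log(2\pi\mathrm e\,\alpha)\le0 .$$
Optimizing over centered product densities $\Phi$ yields $\|U_*\|\,\|Y_*\|\ge\alpha$. By (17),
$$pq\ge1/\gamma. \tag{19}$$

*Step 6: optimization.* Put $\tau=1+\sigma\sqrt{\ell_1}/\gamma$, so that $\tau\le p$. By (12) and the definition of $p$,
$$\ell\ge\frac{\gamma^2}{\beta\sigma^2}\,\Theta,\qquad \Theta=1+\beta(\tau-1)^2+\rho(p^2-\tau^2)=(\alpha-k\tau)^2+\rho p^2 .$$
With (18), this gives $\ell\,\mathcal C\ge\gamma^2\Theta\psi(q)$.

Let $p_0=1/g$. By (2), both $A_0=\alpha(\alpha-kp_0)$ and $A_1=\beta(p_0-1)$ are nonnegative. Cauchy–Schwarz and $\tau\le p$ give
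$$\sqrt{\psi(p_0)\Theta}\ge(\alpha-kp_0)(\alpha-k\tau)+\rho p_0p\ge A_0+A_1p .$$
Likewise, $\sqrt{\psi(p_0)\psi(q)}\ge A_0+A_1q$. Multiplying and using (19),
$$\psi(p_0)\sqrt{\Theta\psi(q)}\ge(A_0+A_1\sqrt{pq})^2\ge(A_0+A_1p_0)^2=\psi(p_0)^2 .$$
Hence $\Theta\psi(q)\ge\Pi$. ∎

**Remark 2.** Combining an entropy bound with the triangle inequality, as in Step 5, is familiar from the lower bound of Grover and Sahai for Witsenhausen's problem [17].

### D. Averaging over time

*Proof of Theorem 2.* Let $\vartheta=\alpha^2\gamma\sqrt\Pi$ and fix a small $\eta>0$. There is $\delta_0>0$ such that every two-step system with $\epsilon,\delta\le\delta_0$ satisfies
$$\vartheta\ell+\mathcal C/\vartheta\ge2\gamma\sqrt\Pi-\eta. \tag{20}$$
Otherwise a sequence of violations would have $\ell,\mathcal C$ bounded, and would contradict Lemma 4 by the AM–GM inequality.

Fix $t\ge3$ and condition on $b^{t-2}$. By (10), we obtain a two-step system with
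$$F=e^{t-1},\qquad (s,a,b,f(b))=(s_{t-1},a_{t-1},b_{t-1},r_{t-1}),\qquad (e,a',s')=(e_t,a_t,s_t/\alpha).$$
Its mean defect is at most $\mathcal L_{0,t-1}+\mathrm{nl}_{t-1}+\mathrm{nl}_t$. By Lemmas 1 and 3 and Markov's inequality, $\operatorname{avg}\mathbb P(\delta>\delta_0)\to0$. Also, $\operatorname{avg}\mathbb E\ell\le\alpha^{-2}$ and $\operatorname{avg}\mathbb E\,\mathcal C=\epsilon D$. Averaging (20) therefore gives
$$\gamma\sqrt\Pi+\epsilon D/\vartheta\ge2\gamma\sqrt\Pi-\eta-o(1).$$
Letting $\eta\to0$ proves the theorem. ∎

## VI. Linear Schemes

A scheme is *linear* if $a_t$ and $u_t$ are linear in $y^t$ and $b^t$, respectively, with deterministic and possibly time-varying coefficients. Let $\Pi_{\rm lin}$ and $\Pi_{\rm LTI}$ denote $\liminf_{\epsilon\downarrow0}\epsilon\inf D/(\alpha\gamma)^2$, with the infimum taken over linear and over LTI schemes. For a function on the unit circle, write
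$$\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\mathrm e^{i\theta})\,\frac{\rho\,d\theta}{|1-\mathrm e^{i\theta}/\alpha|^2}.$$
This is the Poisson average, so $\langle f\rangle=f(1/\alpha)$ when $f$ is analytic on the closed disc.

**Theorem 3 (Linear schemes).**

(a) If $V/W=R/Q$, then $\Pi_{\rm LTI}=\Pi$. Otherwise $\Pi_{\rm LTI}\ge\langle|N|\rangle^2/\gamma^2>\Pi$.

(b) If $VR=0$, then
$$\Pi_{\rm lin}\ge\Big[\frac{\alpha-1}{\pi\gamma}\log\Big(1+\frac\pi{\alpha-1}\Big)\Big]^2 .$$

**Corollary 2.** Let $R=0$ and $\alpha^2<2$, and choose $V/W$ so that $\gamma=2\rho$. Then $\Pi<4$, while $\Pi_{\rm lin}\to\infty$ as $\alpha\downarrow1$.

Part (a) uses the Cauchy–Schwarz factorization argument of [9]. An unbounded gain of nonlinear over linear strategies was shown for Witsenhausen's problem in [18].

*Proof of Theorem 3.* Write $a=\mathsf E\tilde y$ and $\tilde u=\mathsf Gb$ with lower triangular matrices $\mathsf E,\mathsf G$. In closed loop, write $a=A_ee+A_nn$ and $d=D_ee+D_nn$. Let $\mathsf P=(1-\alpha z)^{-1}$. By (3) and (4),
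$$\mathsf S:=1+A_n=(1-\mathsf E\mathsf Pz\mathsf G)^{-1},\quad A_e=\mathsf S\mathsf E\mathsf PN,\quad D_n=\mathsf P\mathsf G\mathsf S,\quad D_e=\mathsf P(\alpha\gamma+\mathsf GA_e).$$
Therefore
$$A_e\,\mathsf M\,D_n=A_n(1+A_n),\qquad \mathsf M=z(1-\alpha z)/N. \tag{21}$$
Define $A_*=\beta-\beta/(1-z/\alpha)=-kz/(1-z/\alpha)$. It satisfies $1+A_*=(1-\alpha z)/(1-z/\alpha)$.

(a) The first claim holds because Scheme 1 is LTI when $\kappa=\lambda$.

For an LTI scheme of finite power and cost, the four closed-loop maps belong to the Hardy space $H^2$. The identity $\alpha\gamma\mathsf S=(1-\alpha z)(\mathsf SD_e-D_nA_e)$ gives $A_n(1/\alpha)=-1$. Also $A_n(0)=0$. Thus $A_n-A_*$ vanishes at both points, and is orthogonal to $A_*$. Since $\|A_*\|^2=\beta$, the power constraint becomes
$$\|A_n-A_*\|^2+\|A_e\|^2\le\epsilon .$$
By (21) and Cauchy–Schwarz on the circle,
$$\sqrt{\epsilon D}\ge\|A_n(1+A_n)/\mathsf M\|_{L^1}\to\|A_*(1+A_*)/\mathsf M\|_{L^1}=\alpha\langle|N|\rangle .$$

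To compare this with $\Pi$, let $f=\sqrt N$ and $f_0=1-\bar\kappa z$. These analytic functions agree at $0$ and at $1/\alpha$. So $\langle f-f_0\rangle=\langle(f-f_0)/z\rangle=0$, and
$$\langle|N|\rangle=\langle|f_0|^2\rangle+\langle|f-f_0|^2\rangle=\gamma\sqrt\Pi+\langle|f-f_0|^2\rangle .$$
The last term vanishes only if $N=f_0^2$, that is, only if $\kappa=\lambda$.

(b) Consider linear schemes with $D<\infty$. Restrict all matrices to their leading $T\times T$ blocks, and put $\|X\|_T^2=\operatorname{tr}(XX^\top)/T$.

First we show that $\limsup_T\|A_e\|_T^2\le\epsilon$. Let $e^\perp$ be the component of $(e_1,\dots,e_T)$ independent of $s_T$. Since $\mathbb Ed_T^2=O(T)$ and $\det\mathsf S=1$,
$$T\log\alpha-O(\log T)\le I(s_T;b^T)\le I(s_T;b^T|e^\perp)=\tfrac12\log\det(\mathsf S\mathsf S^\top+vv^\top).$$
Here $v$ is the image of a unit vector under $A_e$, so $|v|^2=O(T)$. The largest eigenvalue of the last matrix is $O(T)$ and at least $|v|^2$. The others therefore sum to at most $\operatorname{tr}\mathsf S\mathsf S^\top$. By AM–GM, $\liminf_T(1+\|A_n\|_T^2)\ge\alpha^2$. The power constraint proves the claim.

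Next we show that $\limsup_T\|A_n-A_*\|_T\to0$ as $\epsilon\to0$, after a choice of signs. Let $\bar s_t$ be $s_t-\mathbb E[s_t|b^{t-1}]$ scaled to unit variance, and decompose orthogonally
$$a_t=c_t\bar s_t+\mathbb E[a_t|b^{t-1}]+a_t^\perp .$$
Reversing the signs of individual channel uses changes neither power nor cost, so assume $c_t\ge0$. All variables are jointly Gaussian, and
$$\mathcal L_{1,t}=\tfrac12\log(1+\operatorname{Var}a_t^\perp),\qquad \mathcal L_{2,t+1}=\tfrac12\log\big(1+\gamma^2/\operatorname{Var}(s_t|b^t)\big).$$
Call $t$ *good* if its three losses are at most $\sqrt\epsilon$. At good times, $a_t=\sqrt\beta\,\bar s_t+o(1)$ in $L^2$. If $t$ and $t+1$ are both good, Gaussian conditioning gives $\bar s_{t+1}=\alpha\bar s_t-(\sqrt\beta/\alpha)b_t+o(1)$, and hence
$$a_{t+1}=a_t/\alpha-kn_t+o(1).$$
By Lemma 1, the other times have upper density $O(\sqrt\epsilon)$. They carry average power $o(1)$, because the good times use $\beta-o(1)$. Thus $\limsup_T\|(1-z/\alpha)A_n+kz\|_T\to0$. The claim follows on applying the bounded filter $(1-z/\alpha)^{-1}$.

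Finally, let $F_*=A_*(1+A_*)$, and let $X$ be the Toeplitz matrix with symbol $\overline{F_*}/|F_*|$. Its operator norm is at most one, and $\operatorname{tr}(XF_*)/T\to\|F_*\|_{L^1}$. By (21),
$$\frac{\operatorname{tr}(XF_*)}T\le\|\mathsf M\|_\infty\|A_e\|_T\|D_n\|_T+\|A_n-A_*\|_T\big(\|\mathsf S\|_T+\|A_*\|_T\big).$$
The two claims give $\liminf\sqrt{\epsilon D}\ge\|F_*\|_{L^1}/\|\mathsf M\|_\infty$.

If $VR=0$, then $\mathsf M/z$ is a real Möbius map. Its modulus on the circle is largest at $z=\pm1$, so $\|\mathsf M\|_\infty\le1+\alpha$. Also,
$$|F_*(\mathrm e^{i\theta})|=\frac{\alpha\beta}{|\alpha-\mathrm e^{i\theta}|}\ge\frac{\alpha\beta}{\alpha-1+|\theta|}.$$
Integrating over $\theta$ proves (b). ∎

## VII. Discussion and Future Research

The two factors of $\Pi=\psi(1/g)^2$ have separate meanings. The controller amplifies its response to the latest channel output by $1/g$, so that the observer can read it. This multiplies the cost by $\psi(1/g)$. The remaining reading error multiplies the required excess power by the same factor. By Theorem 2, feedback of older channel outputs does not improve this tradeoff to leading order.

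The proof of the lower bound uses compactness. It gives no rate of convergence and is not uniform over plants. The optimal cost at a fixed SNR remains open.

A noisy measurement of the control signal, also proposed in [1], should give a price between $1$ and $\Pi$. The signs required in Step 6 need not hold in that setting, so quantizing the controller's estimate may become useful. Higher-order plants and unequal sampling and signaling rates are further open cases.
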